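\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rpt}{\textsc{RP-Tuning}}

\title{The Price of Not Rebuilding:\\ Tight Bounds for Pruning $\alpha$-Reachable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph indices for nearest neighbor search, such as DiskANN, trade space for accuracy through a reachability parameter $\alpha$. Zhang et al.~\cite{zhang} showed that a sorted $\alpha_1$-reachable graph can be pruned toward a smaller target $\alpha$ instead of being rebuilt. The pruned graph is guaranteed reachability $1/(1/\alpha_1+1/\alpha)$ in general metrics, and slightly more in Euclidean space. We determine how far this can be improved when both the base graph and the pruning rule may be chosen freely. We allow unlimited computation and compare degrees, asymptotically, with those of the sparsest rebuilt graphs.

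Whenever the two bounds of Zhang et al.\ exceed $1$, they are exactly the best reachability available at no overhead. The loss can nevertheless be removed for all targets at once. Overheads of $B$ in the base graph and $C$ in the pruned graphs suffice on every dataset if and only if $(B-1)(C-1)\ge 1$ for maximum degree, and $(B-1)(C-1)\ge 1/2$ for average degree. If the pruned graphs must be nested, the optimal overheads are $4$ and $e$. The lower bounds for lossless pruning hold in $O(\log n)$-dimensional Euclidean space and on every interval of targets above $1$, however short.
\end{abstract}

\section{Introduction}

A vector database often has to serve one dataset under several memory and accuracy requirements. In DiskANN~\cite{diskann}, these requirements are met by adjusting the reachability parameter $\alpha$: a larger value gives a better approximation guarantee and needs more edges~\cite{ix,sort}. Because building an index for each value is expensive, Zhang, Padaki, Liang, Ives and Waingarten~\cite{zhang} proposed \rpt, which builds one graph at $\alpha_1$ and obtains the others by deleting edges. Their worst-case guarantee falls well short of the target. Pruning from $3$ to $2$ guarantees about $1.2$, and at the value $\alpha_1=1.2$ used in their experiments the guarantee is below $1$.

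Their analysis concerns one pruning rule applied to a base graph that was not designed to be pruned. It leaves open whether the loss is inherent in deleting edges. We answer this by optimizing over all base graphs and all pruning rules, ignoring running time and using the sparsest rebuilt graph as the benchmark. The formulas of~\cite{zhang} turn out to be thresholds. They can be met with no extra edges, while any better guarantee above $1$, even at a single target, forces an overhead of at least $4/3$. We then find the exact overhead needed to remove the loss altogether. For example, a factor $1+1/\sqrt2$ in average degree is asymptotically necessary and sufficient.

The upper bounds take unions of optimal neighbor lists of geometrically growing sizes, as in online bidding~\cite{ckny}. The main work is a dataset showing that nothing else helps. In it, optimal lists for different values of $\alpha$ are almost disjoint, and pieces of different lists cannot be combined. Every point used to enforce this is itself a vertex, which must reach and be reached by all other points cheaply. We reconcile these demands, in Euclidean space and for arbitrarily large $\alpha$, using concentration of measure on the hypercube.

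\section{Preliminaries}

A dataset is a set $P$ of $n\ge2$ points with a metric $D$. Graphs are directed and have vertex set $P$, and $N_G(p)$ is the set of out-neighbors of $p$ in $G$. We write $[k]=\{1,\dots,k\}$.

\subsection{Reachability and \rpt{} Review}

\begin{definition}[Witnesses, covers and reachability]
Let $p\ne z$ be points of $P$. A point $y\in P\setminus\{p\}$ is a \emph{$\rho$-witness} for $(p,z)$ if $D(y,z)\le\rho D(p,z)$. It is a \emph{sorted} witness if also $D(p,y)\le D(p,z)$. A subset of $P\setminus\{p\}$ is a (sorted) \emph{$\rho$-cover} for $p$ if it contains a (sorted) $\rho$-witness for every pair $(p,z)$. A graph $G$ is (sorted) \emph{$\alpha$-reachable} if every $N_G(p)$ is a (sorted) $1/\alpha$-cover for $p$.
\end{definition}

Note that $z$ is always a sorted witness for $(p,z)$, and that adding points to a cover preserves it. Reachability is due to Indyk and Xu~\cite{ix}. The sorted version is due to Gollapudi et al.~\cite{sort}, and is satisfied by DiskANN with slow preprocessing.

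Let $\theta(\alpha)=\arcsin(1/(2\alpha))$, and for $1<\alpha\le\alpha_1$ define $\beta^*(\alpha)$ by
\[
\frac1{\beta^*(\alpha)}=
\begin{cases}
1/\alpha_1+1/\alpha & \text{in general metrics,}\\
2\sin\bigl(\theta(\alpha_1)+\theta(\alpha)\bigr) & \text{in Euclidean space.}
\end{cases}
\]
Theorem 3.2 of~\cite{zhang} shows that \rpt{} with target $\alpha$ turns a sorted $\alpha_1$-reachable graph into a $\beta^*(\alpha)$-reachable one. (Sortedness of the base graph is used in its proof.) The Euclidean case rests on the following inequality.

\begin{lemma}[Lemma 3.8 in \cite{zhang}]\label{lem:four}
Let $\alpha_1\ge\alpha>1$. If Euclidean vectors satisfy $\|x\|\le\|y\|\le\|z\|$, $\|y-z\|\le\|z\|/\alpha_1$ and $\|x-y\|\le\|y\|/\alpha$, then $\|x-z\|\le2\sin(\theta(\alpha_1)+\theta(\alpha))\,\|z\|$.
\end{lemma}

We will also use that points on a line reach each other cheaply.

\begin{lemma}\label{lem:line}
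Fix $\rho>0$. Among $n$ equally spaced points on a line, each has a sorted $\rho$-cover of size $O(\log n)$.
\end{lemma}
\begin{proof}
Take the points at offsets $\pm\lceil(1+\rho)^i\rceil$ for $i\ge0$. A target at integer offset $q$ with $(1+\rho)^i\le q<(1+\rho)^{i+1}$ has the sorted witness at offset $\lceil(1+\rho)^i\rceil$. Negative offsets are symmetric.
\end{proof}

\subsection{Online Bidding Review}

A bidding strategy on $[k]$ is a subset of $[k]$ containing $k$, whose elements are called bids. Against a threshold $j\in[k]$, it pays the sum of its bids up to and including the first that is at least $j$. A possibly random strategy is \emph{$C$-competitive} if its expected payment is at most $Cj$ for every $j$.

\begin{theorem}[Theorem 4(b) in \cite{ckny}]\label{thm:bid}
For every $C<4$ there is a $k$ for which no deterministic strategy on $[k]$ is $C$-competitive. The same holds for randomized strategies and every $C<e$.
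\end{theorem}

\section{Tunable Indices and Worst-Case Overheads}

Fix $1<\alpha_0<\alpha_1$. The base graph is built for $\alpha_1$, and the user may later request any target $\alpha\in[\alpha_0,\alpha_1]$. Let $\cost(G)$ be either the maximum or the average out-degree of $G$, and let $\OPT(\alpha)$ be the least cost of a sorted $\alpha$-reachable graph on $P$. If $\opt_p(\alpha)$ is the least size of a sorted $1/\alpha$-cover for $p$, then $\OPT(\alpha)$ is the maximum or the average of $\opt_p(\alpha)$ over $p$.

\begin{definition}[Tunable index]
A \emph{tunable index with guarantee $\beta(\cdot)$} consists of a sorted $\alpha_1$-reachable graph $G$ and a sorted $\beta(\alpha)$-reachable subgraph $G_\alpha\subseteq G$ for each $\alpha\in[\alpha_0,\alpha_1]$. It is \emph{lossless} if $\beta(\alpha)=\alpha$. It is \emph{nested} if $G_{\alpha_1}=G$ and $G_\alpha\subseteq G_{\alpha'}$ whenever $\alpha\le\alpha'$.

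A pair of overheads $B,C\ge1$ is \emph{achievable} if, for every $\varepsilon>0$, there is a constant $K$ such that every dataset has a tunable index with
\[
\cost(G)\le(B+\varepsilon)\OPT(\alpha_1)+K,
\qquad
\cost(G_\alpha)\le(C+\varepsilon)\OPT(\alpha)+K\quad\text{for all }\alpha .
\]
Datasets range over either general metrics or Euclidean spaces.
\end{definition}

In~\cite{zhang}, every target is obtained directly from the base graph. A nested index also lets a user who holds only a pruned graph tune it further. Table~\ref{tab:main} summarizes the lossless case, and the next three theorems state our results.

\begin{table}[h]
\centering
\caption{Achievable overheads for lossless pruning, in both general and Euclidean metrics}
\label{tab:main}
\medskip
\begin{tabular}{l|cc}
\toprule
 & Maximum degree & Average degree\\
\midrule
Pruned from the base & $(B-1)(C-1)\ge1$ & $(B-1)(C-1)\ge1/2$\\
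\quad with $B=C$ & $C\ge2$ & $C\ge1+1/\sqrt2$\\
Nested, with $B=C$ & $C\ge4$ & $C\ge e$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Threshold for Free Pruning]\label{thm:threshold}
The following hold for either cost, in general metrics and in Euclidean space, with the corresponding $\beta^*$.
\begin{itemize}
\item[(a)] With guarantee $\beta^*$, the pair $(1,1)$ is achievable.
\item[(b)] If $\beta(\alpha_2)>\max\{1,\beta^*(\alpha_2)\}$ for some $\alpha_2\in[\alpha_0,\alpha_1)$, then every achievable pair has $2B+C\ge4$. In general metrics it also has $B>1$, however large $C$ is.
\end{itemize}
\end{theorem}

\begin{theorem}[Lossless Pruning]\label{thm:lossless}
For every $1<\alpha_0<\alpha_1$, the following hold for lossless indices, in general metrics and in Euclidean space.
\begin{itemize}
\item[(a)] For maximum degree, $(B,C)$ is achievable if and only if $(B-1)(C-1)\ge1$.
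\item[(b)] For average degree, $(B,C)$ is achievable if and only if $(B-1)(C-1)\ge1/2$.
\item[(c)] With nested indices, $(C,C)$ is achievable if and only if $C\ge4$ for maximum degree, and if and only if $C\ge e$ for average degree.
\end{itemize}
The lower bounds hold in Euclidean dimension $O(\log n)$, where the constant depends on $\alpha_0,\alpha_1,B,C$.
\end{theorem}

An additive loss of $1/\alpha_1$ in $1/\alpha$ is thus free, and zero loss has the price above. On moderate ranges of targets we also determine the price of a partial loss.

\begin{theorem}[Partial Loss]\label{thm:partial}
Consider maximum degree in general metrics. Suppose $\alpha_1\le\frac32\alpha_0$ and $1/\beta(\alpha)=1/\alpha+\tau$, where $0<\tau<\min\{1/\alpha_1,\,1-1/\alpha_0\}$. Then $(B,C)$ is achievable if and only if
\[
B\ge1+\frac1C+\dots+\frac1{C^m},
\qquad\text{where } m=\left\lceil\frac{1/\alpha_0-1/\alpha_1}{\tau}\right\rceil .
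\]
\end{theorem}

To illustrate, take $\alpha_1=3$, target $2$, and average degree in general metrics. Reachability $1.2$ is free, anything larger forces $\max\{B,C\}\ge4/3$, and the full reachability $2$ is available, along with every other target, at $B=C\approx1.71$.

Theorems~\ref{thm:lossless} and~\ref{thm:partial} remain true if the word ``sorted'' is dropped from the definitions of this section. Indeed, their upper bounds work for either kind of cover, and their lower bounds compare arbitrary covers with sorted ones. Their hard instances have $\OPT=n^{1-o(1)}$, so the lower bounds hold even with $K=n^{0.99}$.

We prove Theorem~\ref{thm:threshold} first and then the other two together. One Euclidean computation is deferred to the appendix.

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Upper bound.}
Let each $N_G(p)$ be a minimum sorted $1/\alpha_1$-cover. Given $\alpha$, take a minimum sorted $1/\alpha$-cover for $p$, and replace each of its points $y$ by a sorted $1/\alpha_1$-witness $x\in N_G(p)$ for $(p,y)$. These points form $N_{G_\alpha}(p)$, which has size at most $\opt_p(\alpha)$.

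If $y$ was the witness for $(p,z)$, then
\[
D(p,x)\le D(p,y)\le D(p,z),\qquad D(x,y)\le D(p,y)/\alpha_1,\qquad D(y,z)\le D(p,z)/\alpha .
\]
The triangle inequality gives the general bound.

In Euclidean space these are the hypotheses of Lemma~\ref{lem:four} with the two parameters exchanged. To exchange them back, put $p$ at the origin and invert, writing $v'=v/\|v\|^2$. Inversion reverses the order of norms, and $\|u'-v'\|/\|u'\|=\|u-v\|/\|v\|$. The lemma therefore applies to $(z',y',x')$ and gives $\|x-z\|/\|z\|=\|x'-z'\|/\|x'\|\le1/\beta^*(\alpha)$.

\paragraph{Lower bound.}
We use a gadget with points $s,x,w,z_1,\dots,z_q$.
\begin{itemize}
\item In general metrics, $q\ge1$ is arbitrary and the gadget is a tree. Each edge $sz_i$ has length $1/\alpha_2$, the edge $sx$ has length $1/\alpha_1$, and the edge $xw$ has length $\min\{1/\alpha_1,\,1/\alpha_2-1/\alpha_1\}$.
\item In Euclidean space, $q=1$. With $\varphi_i=2\theta(\alpha_i)<\pi/3$, we place $z_1,s,x,w$ on the unit circle at angles $-\varphi_2,\ 0,\ \varphi_1,\ \min\{2\varphi_1,\varphi_2\}$. An arc of angle $\varphi_i$ has a chord of length $1/\alpha_i$.
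\end{itemize}
Both gadgets have three properties:
\begin{itemize}
\item[(i)] Every point is within $1/\alpha_2$ of $s$.
\item[(ii)] The only pairs at distance at most $1/\alpha_1$ are $\{s,x\}$ and $\{x,w\}$.
\item[(iii)] The points $x,z_1,\dots,z_q$ are pairwise at least $1/\beta^*(\alpha_2)$ apart.
\end{itemize}

The dataset has $L$ copies of the gadget and $L^2$ further points, called \emph{pivots}, equally spaced on a segment of small constant length $\eta\le1/\alpha_1$. In general metrics, different copies are at distance $2$, and every pivot is at distance $1$ from every gadget point. This is a metric because the gadget has diameter less than $2$. In Euclidean space, the circles are centered at the origin in mutually orthogonal planes, and the segment leaves the origin along one more orthogonal axis. In both cases, a vertex outside a copy has the same distance, at least $1$, to all points of that copy.

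We first bound $\OPT$. A vertex can serve each copy other than its own with $\{x,z_1,\dots,z_q\}$ at target $\alpha_1$, and with $\{s\}$ at target $\alpha_2$. A gadget point also links to its whole copy and to the first pivot, which is a sorted witness for all pivots. A pivot serves the other pivots by Lemma~\ref{lem:line}. As $L\to\infty$, this gives
\[
\OPT(\alpha_1)\le(q+1+o(1))L,\qquad \OPT(\alpha_2)\le(1+o(1))L .
\]

Now take any tunable index. The distance from a pivot to a gadget point lies in $[1,1+\eta]$. Choose $\eta$ so that $(1+\eta)/\beta(\alpha_2)<\min\{1,1/\beta^*(\alpha_2)\}$, and so that $(1+\eta)/\alpha_1$ is below $1$ and below every gadget distance that exceeds $1/\alpha_1$. Then, in both $G$ and $G_{\alpha_2}$, a pivot's witness for a gadget point must lie in the same copy.

Suppose a pivot has $g$ out-neighbors in some copy in $G$, and $g'\ge1$ in $G_{\alpha_2}$. By (ii), $g\ge q+1$, with equality only for the set $\{x,z_1,\dots,z_q\}$. In that case none of these edges can be deleted, by (iii), so $g'=q+1$. Otherwise $g\ge q+2$. Either way, $qg+g'\ge(q+1)^2$. We sum this over the copies and use that pivots make up a $1-o(1)$ fraction of the vertices. Every achievable pair therefore satisfies
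\[
q(q+1)B+C\ge(q+1)^2 .
\]
For $q=1$ this is $2B+C\ge4$. In general metrics, $B=1$ would require $C\ge q+1$ for every $q$. \qed

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:lossless} and~\ref{thm:partial}}

We construct the neighbor lists of each vertex $p$ separately.

\paragraph{Maximum degree.}
Let $\tau\ge0$, where $\tau=0$ is the lossless case. For $\rho\in[1/\alpha_1,1/\alpha_0]$ write $c(\rho)=\opt_p(1/\rho)$. This is a nonincreasing, right-continuous step function. Let $\gamma_0=1/\alpha_1$, and let $N_0$ be a minimum sorted $\gamma_0$-cover.

Given $N_{i-1}$, let $\gamma_i$ be the least $\rho$ with $c(\rho)<|N_{i-1}|/C$, and stop if there is none. Let $N_i$ be a minimum sorted $\min\{\gamma_i+\tau,1/\alpha_0\}$-cover. Then $|N_i|<|N_{i-1}|/C$, so the process stops. The base list is $\bigcup_iN_i$. For target $1/\rho$ we keep $N_i$, where $i$ is the last index with $\gamma_i\le\rho$. This is a sorted $(\rho+\tau)$-cover, and $|N_i|\le C\,c(\rho)$ by the choice of $i$.

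If $\tau=0$ and $C>1$, the base list has size at most $\frac{C}{C-1}|N_0|$, which gives Theorem~\ref{thm:lossless}(a). If $\tau>0$, note that $\gamma_1>1/\alpha_1$ and $\gamma_{i+1}>\gamma_i+\tau$ for $i\ge1$. Hence $\gamma_i$ can exist only if $(i-1)\tau<1/\alpha_0-1/\alpha_1$, that is, if $i\le m$. The base list then has size at most $|N_0|\sum_{i=0}^mC^{-i}$, as required for Theorem~\ref{thm:partial}.

\paragraph{Nested indices.}
For a budget $b\ge1$, let $N(b)$ be a sorted $\rho$-cover with at most $b$ points and with $\rho$ as small as possible. One exists because the nearest neighbor of $p$ is a sorted $2$-cover. Put $N(b)=\emptyset$ for $b<1$. Then $N(b)$ is a sorted $1/\alpha$-cover whenever $b\ge\opt_p(\alpha)$.

We use the standard bidding strategies~\cite{ckny}. For maximum degree, the list for $\alpha$ is the union of $N(1),N(2),N(4),\dots$, up to the first budget that is at least $\opt_p(\alpha)$. Its size is at most $4\,\opt_p(\alpha)$. For average degree, we instead use the budgets $e^{\xi+i}$ for $i\in\mathbb Z$, with $\xi$ uniform in $[0,1)$. The expected size is at most $\int_{-\infty}^{1+\ln\opt_p(\alpha)}e^u\,du=e\cdot\opt_p(\alpha)$.

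\paragraph{Average degree.}
Let $C>1$. For $u\ge0$, let $\nu(u)$ be the number of independent uniform $[0,1]$ variables that must be subtracted from $u$ to bring it below $1$. Put $f(u)=\E\,C^{-\nu(u)}$. The function $f$ is nonincreasing, equals $1$ on $[0,1)$, and is at most $C^{-\lfloor u\rfloor}$. Conditioning on the first subtraction gives
\begin{equation}\label{eq:profile}
C f(u)=\int_{u-1}^u f(v)\,dv\qquad(u\ge1).
\end{equation}
In particular, $f$ is continuous on $[1,\infty)$ and $f(1)=1/C$. Let $J=\int_1^\infty f$. Integrating~\eqref{eq:profile} over $u\ge1$ gives $CJ=\int_0^\infty\min\{v,1\}f(v)\,dv=\frac12+J$, so $J=\frac1{2(C-1)}$.

Draw $\xi$ uniformly from $[0,1)$. The base list is the union of the lists $N_i=N\bigl(f(\xi+i)\,\opt_p(\alpha_1)\bigr)$ over $i\ge0$. It contains the sorted $1/\alpha_1$-cover $N_0$, and its expected size is at most $\bigl(1+\frac1{2(C-1)}\bigr)\opt_p(\alpha_1)$.

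Given $\alpha$, let $y=\opt_p(\alpha)/\opt_p(\alpha_1)$. If $y>1/C$, keep $N_0$, whose size is at most $C\,\opt_p(\alpha)$. Otherwise choose $u\ge1$ with $f(u)=y$, and keep the list $N_i$ with $\xi+i\in[u-1,u)$. Its budget is at least $\opt_p(\alpha)$, and by~\eqref{eq:profile} its expected budget is $C\,\opt_p(\alpha)$.

\paragraph{Removing the randomness.}
Both average-degree constructions so far hold in expectation. Draw $\xi$ independently for each vertex. The cost of each graph is then a sum of independent $[0,1]$-valued variables, namely the degrees divided by $n$. If its mean is at most $\mu$, so is its variance, and it exceeds $(1+\varepsilon)\mu+K$ with probability at most $\mu/(\varepsilon\mu+K)^2$. For the base graph, this probability is at most $1/(4\varepsilon K)$.

For $i\ge0$, let $a_i$ be the largest target with $\OPT(a_i)\le(1+\varepsilon)^i$, if there is one. Apply the same bound to $G_{a_i}$ with $\mu_i=C(1+\varepsilon)^i$. The sum $\sum_i\mu_i/(\varepsilon\mu_i+K)^2$ does not depend on the dataset and tends to $0$ as $K\to\infty$. For a large constant $K$, some outcome therefore satisfies all these bounds.

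Finally, serve each target $\alpha$ by $G_{a_i}$, where $i\ge0$ is least with $\OPT(\alpha)\le(1+\varepsilon)^i$. This preserves reachability and nestedness. Since $\OPT(\alpha)\ge1$, the cost is at most $(1+\varepsilon)^2C\,\OPT(\alpha)+K$. \qed

\subsection{The Hard Dataset}

Fix weights $1=b_1<\dots<b_k$, and write $b(T)=\sum_{j\in T}b_j$ for $T\subseteq[k]$. Fix also a \emph{ladder} of radii
\[
1/\alpha_1=\rho_k\le\sigma_k<\rho_{k-1}\le\sigma_{k-1}<\dots<\rho_1\le\sigma_1 .
\]
We build a dataset with disjoint sets $S_1,\dots,S_k$, whose sizes are asymptotically proportional to the weights. Up to a negligible number of extra points, $S_j$ will be a $\rho_j$-cover for every vertex. For most vertices, every small $\sigma_j$-cover will have to contain almost all of some $S_i$ with $i\ge j$.

Let $d\to\infty$ with everything above fixed, and put $t=d^{2/3}$ and $M=d\,2^d$. There are four kinds of points. Points of the first three kinds have an \emph{address} in $\{0,1\}^d$, and $H$ denotes Hamming distance between addresses.
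\begin{itemize}
\item \emph{Hubs.} There is one hub at each address.
\item \emph{Centers.} For each $j$, the set $S_j$ has $\lceil db_j\rceil$ centers at each address.
\item \emph{Clients.} Consider an address $x$ and a tuple $(s_1,\dots,s_k)\in S_1\times\dots\times S_k$ whose addresses are all within Hamming distance $t$ of $x$. For each such choice there are $d^2$ clients $z$ with address $x$, and we write $s_j(z)=s_j$.
\item \emph{Pivots.} There are $d$ times as many pivots as addressed points.
\end{itemize}

Two addressed points are \emph{near} if $H<0.4d$, and \emph{far} otherwise. A pivot counts as far from every addressed point. A Hamming ball of radius $t$ has at most $(d+1)^t=2^{o(d)}$ elements. Each address therefore carries $2^{o(d)}$ points, and $n=2^{d+o(d)}$. By Hoeffding's inequality, the number of points near a given addressed point is at most
\begin{equation}\label{eq:near}
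2^d e^{-d/50}\cdot2^{o(d)}=o(M).
\end{equation}

We say that a metric on these points \emph{realizes} the ladder if it has the following properties for all $j\in[k]$.
\begin{itemize}
\item[(R1)] If $u$ is far from a client $z$, then $s_j(z)$ is a sorted $\rho_j$-witness for $(u,z)$. If $u$ is far from a center $s$, then the hub at the address of $s$ is a sorted $\rho_k$-witness for $(u,s)$.
\item[(R2)] For a pivot $p$ and a client $z$, every $\sigma_j$-witness for $(p,z)$ is either $z$ or some $s_i(z)$ with $i\ge j$.
\item[(R3)] The pivots are equally spaced on a line. The first of them is a sorted $\rho_k$-witness for $(u,p)$ whenever $u$ is addressed and $p$ is a pivot.
\end{itemize}

\begin{lemma}[General Metrics]\label{lem:general}
If $\sigma_1<\min\{1,2\rho_k\}$, then the ladder is realized by a metric for all large $d$.
\end{lemma}
\begin{proof}
On addressed points, let $D_0(z,s_j(z))=\rho_j$, and let $D_0=\rho_k$ between a center and the hub at its address. Let $D_0=2\rho_k$ for all other distinct pairs. The nonzero values lie in $[\rho_k,2\rho_k]$, so $D_0$ is a metric. Set
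\[
D=\max\bigl\{D_0,\ \min\{2,\,5H/d\}\bigr\}.
\]
This is the maximum of a metric and a pseudometric, and it has diameter at most $2$. We may therefore add the pivots, equally spaced on a segment of length $1/d$, at distance $1$ from all addressed points.

For large $d$, (R3) holds and $D(z,s_j(z))=\rho_j$. Far addressed points are at the largest possible distance, $2$, and a pivot is at distance $1$ from all addressed points. This gives (R1). Every point other than $z$ and its $k$ centers is at distance at least $\min\{1,2\rho_k\}>\sigma_1$ from $z$, and $\rho_i>\sigma_j$ for $i<j$. This gives (R2).
\end{proof}

\begin{lemma}[Euclidean Metrics]\label{lem:euclid}
For every $k$ and $\alpha_1>1$ there is an $R>1/\alpha_1$ with the following property. Every ladder with $\sigma_1<R$ is realized in Euclidean dimension $O(\log n)$ for all large $d$.
\end{lemma}

Lemma~\ref{lem:euclid} is proved in Appendix~\ref{app:euclid}. The next lemma is the heart of the construction. Each client sees only a tiny part of the cube, yet a pivot cannot use one $S_i$ on one substantial part of the cube and a different $S_i$ on the rest. Some clients would be left unserved where the parts meet.

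\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose the ladder is realized and $d$ is large.
\begin{itemize}
\item[(a)] For each $j$, every vertex has a sorted $\rho_j$-cover of size at most $(b_j+o(1))M$.
\item[(b)] There is an inclusion-preserving map $T$ from subsets of $P$ to subsets of $[k]$ such that $|N|\ge(1-1/d)\,M\,b(T(N))$ for all $N\subseteq P$. If $N$ is a $\sigma_j$-cover for a pivot, then $T(N)$ contains some $i\ge j$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), let the vertex link to $S_j$ and to all hubs. An addressed vertex also links to all near points and to the first pivot. A pivot also links to $O(\log n)$ pivots, as in Lemma~\ref{lem:line}. Self-loops are omitted. By (R1) and (R3) this is a sorted $\rho_j$-cover, and by~\eqref{eq:near} it has $o(M)$ points outside $S_j$.

For (b), put $T(N)=[k]$ if $|N|\ge dM/2$. Otherwise put
\[
T(N)=\{i:\ |S_i\setminus N|\le|S_i|/d\}.
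\]
This map preserves inclusion. The size bound holds because the $S_i$ are disjoint, $|S_i|\ge b_iM$, and $d/2\ge b([k])$.

Suppose that $N$ is a $\sigma_j$-cover for a pivot and that $T(N)$ contains no $i\ge j$. In particular, $|N|<dM/2$. For each $i\ge j$, the set $A_i$ of addresses of the points in $S_i\setminus N$ has density at least $1/d$ in the cube. For a uniformly random address $x$,
\[
\Pr[x\in A_i]\cdot\Pr[H(x,A_i)>t]\le e^{-t^2/d}.
\]
This is the usual consequence of the bounded differences inequality~\cite{mcdiarmid}: if $H(x,A_i)$ has mean $\mu$, the two factors are at most $e^{-2\mu^2/d}$ and $e^{-2\max\{t-\mu,0\}^2/d}$. Hence all but a $kd\,e^{-d^{1/3}}\le1/2$ fraction of addresses are within distance $t$ of every $A_i$ with $i\ge j$.

For each such address $x$, choose $s_i\in S_i\setminus N$ within distance $t$ of $x$ for $i\ge j$, and any $s_i\in S_i$ with address $x$ for $i<j$. By (R2), each of the $d^2$ clients of $(x,s_1,\dots,s_k)$ must be its own witness in $N$. Thus $|N|\ge d^2\,2^d/2=dM/2$, a contradiction.
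\end{proof}

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:lossless} and~\ref{thm:partial}}

Rigidity reduces pruning to a finite problem about subsets of $[k]$.

\begin{lemma}\label{lem:reduce}
Suppose $(B,C)$ is achievable with guarantee $\beta$. Take a ladder with $\rho_1\le1/\alpha_0$ and with $\sigma_j\ge1/\beta(1/\rho_j)$ for $j<k$, and suppose it is realized, for all large $d$, in the class of metrics under consideration. Then for any weights and any $B'>B$ and $C'>C$, there are random nonempty sets $T_1,\dots,T_k\subseteq[k]$ with
\[
T_j\subseteq T_k,\qquad \max T_j\ge j,\qquad \E\,b(T_k)\le B'b_k,\qquad \E\,b(T_j)\le C'b_j\ \ (j<k).
\]
For maximum degree the sets can be taken deterministic. For nested indices, $T_1\subseteq\dots\subseteq T_k$.
\end{lemma}
\begin{proof}
Take the index promised for the hard dataset, with $\varepsilon<\min\{B'-B,C'-C\}$. For a uniformly random pivot $p$, let $T_k=T(N_G(p))$, and let $T_j=T(N_{G_{1/\rho_j}}(p))$ for $j<k$. The inclusions and the bound on $\max T_j$ follow from Lemma~\ref{lem:rigid}(b). The mean degree of a pivot is at most $1+1/d$ times the cost of the graph. Both parts of Lemma~\ref{lem:rigid} then give, for $j<k$,
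\[
(1-1/d)\,M\,\E\,b(T_j)\le(1+1/d)\bigl((C+\varepsilon)(b_j+o(1))M+K\bigr).
\]
The same holds for $j=k$ with $B$ in place of $C$. Now take $d$ large. For maximum degree the inequalities hold for each pivot individually, so we may fix any one.
\end{proof}

For Theorem~\ref{thm:lossless} we take $\sigma_j=\rho_j$, with all radii close enough to $1/\alpha_1$. By Lemma~\ref{lem:euclid}, Lemma~\ref{lem:reduce} then applies for every $k$, using only Euclidean datasets of dimension $O(\log n)$. It remains to choose the weights.

\paragraph{Maximum degree.}
Let $b_j=r^{j-1}$ with $r>C'$. For $j<k$, the set $T_j$ cannot afford an element larger than $j$, so it contains $j$. Hence $T_k=[k]$ and $B'\ge\sum_{i=0}^{k-1}r^{-i}$. Letting $B'\to B$ and $r,C'\to C$ gives
\begin{equation}\label{eq:geom}
B\ge\sum_{i=0}^{k-1}C^{-i}.
\end{equation}
Since $k$ is arbitrary, $C>1$ and $(B-1)(C-1)\ge1$.

\paragraph{Average degree.}
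Let $b_j=r^{j-1}$ with $r>1$. Put $x_i=\Pr[i\in T_k]$ and $X_j=\sum_{i\ge j}x_i$, so that $X_{k+1}=0$ and $X_k=1$. Define a nonincreasing function $g$ by $g=b_j$ on $[X_{j+1},X_j)$ and $g=0$ on $[X_1,\infty)$. Then
\[
J:=\int_1^\infty g=\E\,b(T_k)-b_k\le(B'-1)b_k .
\]
For $u\ge1$ let $W(u)=\int_{u-1}^ug$, which is also nonincreasing.

The variable $\max T_j$ is at least $j$, and it takes each value $i$ with probability at most $x_i$. Under these constraints, the mean of $b_{\max T_j}$ is smallest when the probability mass fills the values $j,j+1,\dots$ in order, and that mean is $W(X_j)$. Therefore
\[
W(X_j)\le\E\,b_{\max T_j}\le C'b_j\qquad\text{for all }j\in[k],
\]
where the case $j=k$ holds because $\max T_k=k$.

For $j<k$ and $u\in[X_{j+1},X_j)$, it follows that $W(u)\le C'b_{j+1}=C'r\,g(u)$. Also $W\le C'$ on $[X_1,X_1+1)$, and $W=0$ afterwards. Integrating over $u\ge1$,
\[
\frac{b_k}2+J=\int_1^\infty W\le C'rJ+C' .
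\]
Hence $(B'-1)(C'r-1)\ge\frac12-C'/b_k$. Let $k\to\infty$, and then let $r\to1$, $B'\to B$ and $C'\to C$. This gives $(B-1)(C-1)\ge1/2$.

\paragraph{Nested indices.}
Let $b_j=j$ and $B'=C'$, and use the nondecreasing values $m_i=\max T_i$ as the bids of a strategy on $[k]$. Against threshold $j$, every bid paid is at most $m_j$. Such a bid equals $m_i$ for some $i\le j$, so it lies in $T_j$. The payment is thus at most $b(T_j)$, and the strategy is $C'$-competitive. It is deterministic for maximum degree and randomized for average degree. Since $k$ and $C'>C$ are arbitrary, Theorem~\ref{thm:bid} gives $C\ge4$ and $C\ge e$, respectively. This completes the proof of Theorem~\ref{thm:lossless}. \qed

\paragraph{Partial loss.}
Let $w=1/\alpha_0-1/\alpha_1$. The hypothesis $\alpha_1\le\frac32\alpha_0$ says that $2w\le1/\alpha_1$, and the definition of $m$ gives $(m-1)\tau<w$. We also have $m\tau<1/\alpha_1$. This is assumed when $m=1$, and otherwise $\tau<w$ and $m\tau<w+\tau<2w$.

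Take $k=m+1$ and $\sigma_k=\rho_k=1/\alpha_1$, and for a small $\eta>0$ set
\[
\rho_{k-i}=1/\alpha_1+(i-1)\tau+i\eta,\qquad \sigma_{k-i}=\rho_{k-i}+\tau\qquad(1\le i\le m).
\]
This is a ladder. For small enough $\eta$ it satisfies $\rho_1\le1/\alpha_0$ and $\sigma_1<2/\alpha_1$, and hence also $\sigma_1\le1/\alpha_0+\tau<1$. Lemmas~\ref{lem:general} and~\ref{lem:reduce} apply, so~\eqref{eq:geom} holds with $k=m+1$. This completes the proof of Theorem~\ref{thm:partial}. \qed

\section{Related Work}

The closest work is that of Zhang et al.~\cite{zhang}, who introduced tuning by pruning and derived $\beta^*$ as the worst case of their rule. They bound the degree in terms of the doubling dimension and aspect ratio, following~\cite{ix}. We instead compare with the sparsest graph on the same dataset, and the rule in Theorem~\ref{thm:threshold}(a) differs from \rpt. This benchmark was introduced by Khanna, Padaki and Waingarten~\cite{kpw} and by Conway et al.~\cite{conway}, who relate it to set cover and show that it is NP-hard to compute. Later algorithms appear in~\cite{conway2,chen}. These works build a graph for one value of $\alpha$ at a time. Our upper bounds use optimal covers, so we do not claim that their constants can be attained in polynomial time. Our lower bounds apply regardless of running time.

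Nested solutions have been studied for $k$-median by Mettu and Plaxton~\cite{mp} and by Chrobak, Kenyon, Noga and Young~\cite{ckny}. The latter obtain the size ratios $4$ and $e$ for deterministic and randomized algorithms. We borrow from them the union over bids, the projection of one solution onto another, and the device of one client per tuple of centers. The tree in Theorem~\ref{thm:threshold}(b) elaborates the star example in these papers. Their tuple instance does not suffice here, because our clients need sparse neighbor lists of their own and our centers must be reached too. We restrict the tuples to small Hamming balls and recover rigidity from concentration, in the spirit of the Bollob\'as--Erd\H{o}s graph~\cite{be}. Replicating a source so that it dominates the edge count is also used in~\cite{kpw}.

Describing a random bid set by a randomly shifted function, as we do with $f$ and $g$, appears in the work of Degryse et al.~\cite{degryse} on bidding with predictions. In that problem all smaller bids are paid for, whereas a graph pruned from the base pays only for the list it keeps. We have not seen the resulting trade-off $(B-1)(C-1)\ge1/2$ stated elsewhere.

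\appendix
\section{Proof of Lemma~\ref{lem:euclid}}\label{app:euclid}

Each addressed point receives two orthogonal components. One records its address, and the other records the incidences between clients and centers.

\paragraph{Constants.}
Write $\rho=\rho_k=1/\alpha_1$. Choose $a>0$ so small that
\[
R:=\sqrt{\rho^2+a^2}<1,\qquad a\le\frac{\rho}{3\sqrt k},\qquad a\le\frac{\rho c}{2},\quad\text{where }c:=\sqrt{1-R^2}.
\]
These constants depend only on $k$ and $\alpha_1$. Given a ladder with $\sigma_1<R$, choose $\delta_k\in(\sqrt{\rho^2-a^2},\,\rho)$, and choose $\delta_j\in(\sigma_{j+1},\rho_j)$ for $1\le j<k$. With $\delta_0=R$, we have
\begin{equation}\label{eq:delta}
\delta_j<\rho_j\le\sigma_j<\delta_{j-1}\qquad\text{for all }j\in[k].
\end{equation}
For $j\in[k]$ put $w_j=(a^2+R^2-\delta_j^2)/(2a)$. Since $0<R^2-\delta_j^2<2a^2$, we have $0<w_j<3a/2$, and so $\sum_{j=1}^kw_j^2\le\rho^2/4$. Define $w_0>0$ by $w_0^2=R^2-\sum_{j=1}^kw_j^2$, so that $w_0^2\ge3R^2/4$.

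\paragraph{Embedding.}
Take orthonormal vectors $e_v$, one for each center and each client. For a hub $h$, a center $s$ and a client $z$, let
\[
\ell(h)=0,\qquad \ell(s)=a\,e_s,\qquad \ell(z)=w_0e_z+\sum_{j=1}^kw_j\,e_{s_j(z)} .
\]
These have norms $0$, $a$ and $R$. Map a point $v$ with address $x$ to $\bigl(\frac{c}{\sqrt d}(2x-\mathbf 1),\ \ell(v)\bigr)$. Then
\[
\|v\|^2=c^2+\|\ell(v)\|^2\in[c^2,1],\qquad D(u,v)^2=\frac{4c^2}{d}H(u,v)+\|\ell(u)-\ell(v)\|^2 .
\]
If $u$ and $v$ are far, then $\ell(u)$ and $\ell(v)$ have disjoint supports, because $2t<0.4d$ for large $d$. We obtain three facts, in which the $o(1)$ terms are $O(t/d)$ uniformly over all points.
\begin{enumerate}
\item For a client $z$, we have $D(z,s_j(z))^2=R^2+a^2-2aw_j+o(1)=\delta_j^2+o(1)$. Every other addressed point, and the origin, is at distance at least $R$ from $z$. Indeed, the squared distance is at least $R^2$ for a hub, $R^2+a^2$ for any other center, and $2w_0^2$ for another client, and it equals $1$ for the origin.
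\item Let $u$ be the origin or an addressed point far from a client $z$. Then $D(u,z)^2\ge c^2+R^2=1$, and
\[
D(u,z)^2-D(u,s_j(z))^2=R^2-a^2+o(1)=\rho^2+o(1).
\]
\item Let $u$ be the origin or an addressed point far from a center $s$, and let $h$ be the hub at the address of $s$. Then $D(u,s)\ge c$, so $D(h,s)=a\le\frac\rho2D(u,s)$. Moreover, $D(u,s)^2-D(u,h)^2=a^2$.
\end{enumerate}

Treat the origin as a pivot for the moment. Together with~\eqref{eq:delta}, the three facts give (R1). The first fact, together with~\eqref{eq:delta} and $\|z\|=1$, gives (R2). All distances are at most $2$, and each inequality needed for (R1) and (R2) holds with a positive margin that does not depend on $d$.

\paragraph{Dimension reduction and pivots.}
Because of these margins, there is a constant $\kappa\in(0,1/2)$ such that the inequalities still hold, with positive margins, when each distance changes by a factor in $[1-\kappa,1+\kappa]$. By the Johnson--Lindenstrauss lemma~\cite{jl}, the addressed points and the origin embed with this distortion in dimension $O(\kappa^{-2}\log n)$. Translate so that the origin is mapped to the origin.

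Add one more coordinate, and place the pivots at equal spacing in $[0,1/d]$ on the new axis, with the first at the origin. A pivot's distance to an addressed point differs from that of the origin by at most $1/d$. Hence (R1) and (R2) hold for all pivots when $d$ is large. Finally, the first pivot is the closest pivot to every addressed point $u$, and its distance to any pivot $p$ is at most $1/d\le\rho(1-\kappa)c\le\rho D(u,p)$. This gives (R3). \qed

\end{document}
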